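\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Training Graph Neural Networks on Growing Stochastic Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) can be trained for a very large graph by taking gradient steps on growing random graphs drawn from a graphon. Cervi\~no, Ruiz and Ribeiro showed that this reaches a neighborhood of a stationary point, provided that the graphs satisfy a condition involving the unknown graphon gradient. We prove an unconditional guarantee at nearly optimal sampling cost by growing forests instead. For every measurable graphon and every fixed architecture, an $\eps$-stationary point is found by inspecting $O(\eps^{-2}\log^3(1/\eps))$ pairs of nodes. Any method based on fully observed random graphs needs $\Omega(\eps^{-4}/\log^2(1/\eps))$ pairs in the worst case. Our bound is optimal among all adaptive methods up to one logarithm. It improves to the optimal order $\eps^{-2}\log^2(1/\eps)$ under an error bound, and to the optimal order $\eps^{-2}$ for smooth activations and losses.
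\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) alternate graph convolutions with pointwise nonlinearities. Their coefficients do not depend on the number of nodes, and their outputs converge when the graphs are sampled from a common graphon \cite{RCR,KBV}. It is therefore natural to train the limiting graphon neural network (WNN) from finite samples.

Cervi\~no, Ruiz and Ribeiro \cite{CRR} do this by \emph{learning by transference}, in which the random training graph grows between epochs. For Lipschitz graphons and signals, their Theorem 1 bounds the gradient error by a non-transferable constant plus a sampling term. Their Theorem 2 gives approximate stationarity in $O(\eps^{-2})$ steps, on the hypothesis that the gradient error stays at least $\eps$ below the norm of the graphon gradient. Even without the constant, and with the sampling term $\sqrt{\log n/n}$ of \cite{CRR2}, guaranteeing this hypothesis calls for $n\gtrsim\eps^{-2}$ nodes. This amounts to $\eps^{-4}$ pairs of nodes per graph and $\eps^{-6}$ operations in all.

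We show that most of these pairs need not be inspected. A forest of $O(n\log^2n)$ pairs estimates the gradient with error $O(n^{-1/2})$, with no constant term and no regularity of the graphon (Theorem \ref{thm:grad}). The exponent of the logarithm does not depend on the depth. One forest also serves all coefficients at once, so it can be reused for an entire epoch. This gives a training algorithm with an observable stopping rule (Theorem \ref{thm:train}). Theorem \ref{thm:lower} provides lower bounds. Writing $\mathsf L=\log(1/\eps)$, the numbers of pairs needed for accuracy $\eps$ are as follows, up to constants.

\begin{center}
\begin{tabular}{lcc}
\hline
Task & Sufficient & Necessary\\
\hline
Gradient at one point & $\eps^{-2}\mathsf L^2$ & $\eps^{-2}\mathsf L^2$\\
Gradient at all points & $\eps^{-2}\mathsf L^3$ & $\eps^{-2}\mathsf L^3$\\
Stationary point & $\eps^{-2}\mathsf L^3$ & $\eps^{-2}\mathsf L^2$\\
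Stationary point, under an error bound & $\eps^{-2}\mathsf L^2$ & $\eps^{-2}\mathsf L^2$\\
Any of these, smooth activation and loss & $\eps^{-2}$ & $\eps^{-2}$\\
Stationary point, from fully observed graphs & & $\eps^{-4}\mathsf L^{-2}$\\
\hline
\end{tabular}
\end{center}
By the last row, no sharper analysis or better growth schedule for the algorithm of \cite{CRR} could give our guarantee.

\medskip\noindent\textbf{Related work.}
The closest results are \cite{CRR,CRR2}. Yan, Wang and Tang \cite{YWT} recently proved convergence of trajectories and gradients for continuous-depth GNNs on sparse random graphs. As in \cite{KBV}, their forward rate is the inverse square root of the degree, up to logarithms. Neighbor sampling is known to approximate GNN gradients in time independent of the graph size \cite{SYK}, and multiscale gradients for GNNs are proposed in \cite{Gal}.

Our estimator builds on multilevel Monte Carlo \cite{Hein,Giles}, its unbiased antithetic form \cite{BG}, and the recursion of Syed and Wang \cite{SW}. For one repeatedly nested expectation, \cite{SW} obtains cost $O(\eps^{-2})$ with bounded second derivatives, and $O(\eps^{-2-\gamma})$ for any $\gamma>0$ with Lipschitz maps. Under the assumptions of \cite{CRR}, the gradient involves maps that are only Lipschitz. \c{S}en, Hu and Kuhn \cite{SHK} develop multilevel estimators for optimizing nested expectations. With fresh unbiased gradients, the standard stationarity bounds are $O(\eps^{-4})$ samples \cite{GL}, or $O(\eps^{-3})$ with variance reduction and more smoothness \cite{Fang}. Those bounds have no explicit dependence on the number of parameters, whereas our constants do. Reusing a multilevel sample across parameters is studied in \cite{SAA}. What we add is control of the recursion in H\"older norms of the coefficients, and a path formula that confines the lack of smoothness to a single stage.

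Our lower bounds reduce to populations of coins, as studied in \cite{LV}, and one of them uses moment matching \cite{CL}. Sharp adaptive rates for a single nested expectation are the subject of the recent preprints \cite{Dew,Curv}. We have not been able to compare proofs with them, and we claim no priority for the scalar $\log^2$ phenomenon behind Theorem \ref{thm:lower}(a). We prove the version that we need.

\section{Graph and Graphon Neural Networks}

Let a graph on $N$ nodes have adjacency matrix $A$ and shift operator $S=A/N$. A GNN with $L$ layers, $K$ filter taps and activation $\rho$ computes
\[
x_l=\rho\Big(\sum_{k=0}^{K-1}S^kx_{l-1}H_{lk}\Big),\qquad H_{lk}\in\mathbb R^{F_{l-1}\times F_l},\quad F_0=F_L=1.
\]
We collect the coefficients in a vector $H\in\mathbb R^p$. Throughout, $|\cdot|$ is the Euclidean norm and $\log$ has base two.

\subsection{Graphon Neural Networks}

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. Its shift operator is $TX(u)=\int_0^1W(u,v)X(v)\,dv$. The WNN with input $X_0=X$ is
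\[
Z_l=\sum_{k=0}^{K-1}(T^kX_{l-1})H_{lk},\qquad X_l=\rho(Z_l),\qquad \Phi(X;H,W)=X_L.
\]

\subsection{From Graphons to Forests}

We use the random graph model of \cite{CRR}. Nodes $i=1,2,\dots$ have independent uniform labels $u_i\in[0,1]$. Given the labels, the indicators $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(W(u_i,u_j))$, $i<j$, are independent. The learner sees the signals at the nodes, but not the labels.

\begin{definition}[Queries and stochastic forests]
A \emph{query} reveals one indicator $A_{ij}$. A \emph{stochastic forest} is a finite acyclic set of queried pairs whose shape is drawn independently of the labels and indicators. The \emph{cost} of an estimator built on it is the total number of nodes, queries, and operations needed for one evaluation.
\end{definition}

Observing an $n$-node graph in full takes $\binom n2$ queries. We count an evaluation of the activation, of the loss, of their derivatives, or of the projection used below as one operation.

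A fixed graph on $N$ nodes is a special case. Take its induced step graphon, whose WNN coincides with the GNN. Nodes are then drawn with replacement, and a query reads an entry of the adjacency matrix. Our upper bounds thus hold for every finite graph, independently of $N$.

\section{Learning by Transference on Forests}

Given a finite dataset $\mathcal D$ of pairs of graphon signals, the problem is
\[
\min_{H\in\Theta}R(H),\qquad R(H)=\frac1{|\mathcal D|}\sum_{(X,Y)\in\mathcal D}\int_0^1\ell\big(Y(u),\Phi(X;H,W)(u)\big)\,du.
\]
We write $\ell'(y,z)=\partial_z\ell(y,z)$.

\begin{definition}[Stationarity]
Let $N_\Theta(H)$ be the normal cone of $\Theta$ at $H$, and put $\chi(H)=\operatorname{dist}(-\nabla R(H),N_\Theta(H))$. A point is \emph{$\eps$-stationary} if $\chi(H)\le\eps$. In the interior of $\Theta$, $\chi(H)=|\nabla R(H)|$.
\end{definition}

\begin{assumption}\label{as1}
The signals are measurable and bounded by $B$.
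\end{assumption}
\begin{assumption}\label{as2}
The set $\Theta\subset\mathbb R^p$ is compact and convex.
\end{assumption}
\begin{assumption}\label{as3}
Both $\rho$ and $\rho'$ are $1$-Lipschitz, and $\rho(0)=0$.
\end{assumption}
\begin{assumption}\label{as4}
Both $\ell\ge0$ and $\ell'$ are $1$-Lipschitz in each argument, and $\ell(y,y)=0$.
\end{assumption}

These conditions cover the setting of \cite{CRR}. In particular, the non-amplifying Lipschitz filters assumed there have a compact convex closure, which we enforce by projection. The next condition is used only where stated. It holds for $\rho=\tanh$ and $\ell(y,z)=\ln\cosh(z-y)$, for example.

\begin{assumption}\label{as5}
The derivatives $\rho''$ and $\partial_z^2\ell(y,\cdot)$ exist and are Lipschitz, uniformly in $y$.
\end{assumption}

Constants $C,c>0$ may depend on the architecture, $B$, $\Theta$ and any additional constants in the hypotheses. They never depend on $W$ or $|\mathcal D|$. Appendix \ref{app:A} shows that $\nabla R$ is $\beta$-Lipschitz for such a constant $\beta$.

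\begin{theorem}\label{thm:grad}
Assume AS\ref{as1}--AS\ref{as4}, and let $n\ge2$ be a power of two. There is a stochastic forest estimator $\widehat G_n$ of expected cost at most $Cn\log^2n$ such that, for every graphon, the following hold.
\begin{enumerate}
\item[(a)] For every fixed set $\mathcal B\subset\Theta$ of diameter at most $\sqrt{\log n/n}$, and in particular for a single point,
\[
\E\sup_{H\in\mathcal B}|\widehat G_n(H)-\nabla R(H)|\le C/\sqrt n.
\]
\item[(b)] $\E\sup_{H\in\Theta}|\widehat G_n(H)-\nabla R(H)|\le C\sqrt{\log n/n}$.
\item[(c)] Under AS\ref{as5}, the estimator can be chosen with expected cost at most $Cn$ and with the bound $C/\sqrt n$ in (b).
\end{enumerate}
\end{theorem}

The estimator is constructed in Appendix \ref{app:A}. The forward pass involves only $\rho$, which is smooth enough for every feature to be estimated without bias at constant expected cost. The backward pass involves the rougher function $\rho'$, but it is linear in the propagated derivative. It can therefore be written as one Lipschitz function of the features along a random path. The logarithms are paid once, for that function.

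\subsection{Algorithm Construction}

We first turn Theorem \ref{thm:grad} into a guarantee with deterministic cost. Given $t,\delta\in(0,1/2]$, take the least $n$ for which the bound in (b) is at most $t/(16\sqrt p)$. Draw $O(\log(2/\delta))$ independent copies of $\widehat G_n$. Abandon any copy whose cost exceeds $16$ times the bound on its mean, and replace it by zero. Let $\widehat G^{t,\delta}$ be the coordinatewise median.

By Markov's inequality, each copy is completed and has uniform error at most $t/\sqrt p$ with probability at least $7/8$. By Hoeffding's inequality, a majority of the copies do so with probability at least $1-\delta$. Hence
\begin{equation}\label{eq:boost}
\mathbb P\Big(\sup_\Theta|\widehat G^{t,\delta}-\nabla R|\le t\Big)\ge1-\delta,
\qquad \text{cost}\le Ct^{-2}\log^3(2/t)\log(2/\delta).
\end{equation}
Using (a) gives the same guarantee on $\mathcal B$ with $\log^2$ in place of $\log^3$. Under AS\ref{as5} we use (c), and this factor disappears.

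Algorithm \ref{alg} keeps a forest until the steps become small and then draws a larger one. Here $\Pi$ is the projection onto $\Theta$.

\begin{algorithm}[ht]
\caption{Learning on growing stochastic forests}\label{alg}
\begin{algorithmic}[1]
\State Set $H=H_0\in\Theta$, $\eta=1/\beta$ and $E=\lceil\log(3/\eps)\rceil$
\For{epochs $e=1,\dots,E$}
\State Set $\eps_e=2^{-e}$ and $\delta_e=2^{e-E-1}\delta$
\State Draw a forest for $\widehat G=\widehat G^{\eps_e/4,\,\delta_e}$
\State Define $d(H)=\big(H-\Pi(H-\eta\widehat G(H))\big)/\eta$
\While{$|d(H)|>\eps_e$}
\State $H\gets H-\eta\,d(H)$
\EndWhile
\EndFor
\State \Return $\widehat H=H-\eta\,d(H)$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

\begin{theorem}\label{thm:train}
Assume AS\ref{as1}--AS\ref{as4}, and let $\eps,\delta\in(0,1/2]$. For every graphon, with probability at least $1-\delta$, Algorithm \ref{alg} returns an $\eps$-stationary point after at most $144\beta R(H_0)/\eps^2$ passes through its inner loop. Moreover:
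\begin{enumerate}
\item[(a)] It uses at most $C\eps^{-2}\log^3(2/\eps)\log(2/\delta)$ nodes and queries.
\item[(b)] Under AS\ref{as5}, it uses at most $C\eps^{-2}\log(2/\delta)$ nodes and queries.
\item[(c)] Suppose that the error bound $\operatorname{dist}(H,\{\chi=0\})\le\Lambda\chi(H)$ holds on $\Theta$ for a known $\Lambda\ge1$. Then a variant of the algorithm uses at most $C\eps^{-2}\log^2(2/\eps)\log(2/\delta)$ nodes and queries.
\item[(d)] Suppose that $\rho'$ and $\ell'(y,\cdot)$ have $\nu\ge2$ uniformly bounded continuous derivatives. Then a variant satisfies (b) and performs at most $C\eps^{-2-p/\nu}\log(2/\delta)$ operations in total.
\end{enumerate}
Both variants return an $\eps$-stationary point with probability at least $1-\delta$.
\end{theorem}

No convexity is assumed, although strong convexity is one way to obtain the error bound. In (a) the total number of operations is $\eps^{-4}$ up to logarithms. For the $\tanh$ example, (d) reduces it to $O(\eps^{-2-\gamma})$ for every $\gamma>0$. All of these are statements for a fixed architecture. The constants may grow quickly with the depth and, in (d), with $p$.

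\section{Optimality}

We now allow any randomized learner that chooses its queries adaptively and sees any number of nodes and their signals for free. We say that its error is \emph{at least $t$} if, on some instance, the error is at least $t$ with probability at least $1/4$.

\begin{theorem}\label{thm:lower}
Let $L=1$, $K=2$, $|\mathcal D|=1$ and $\Theta=[-1/3,1/3]^2$. There are an activation and a loss satisfying AS\ref{as3}--AS\ref{as4}, and a constant $c>0$, such that the following hold for all large $m$ and every learner making at most $m$ queries.
\begin{enumerate}
\item[(a)] The training error $\chi(\widehat H)$ is at least $c\log m/\sqrt m$. So is the error in estimating $\nabla R(0,1/4)$.
\item[(b)] The error in estimating $\nabla R$ uniformly on $\Theta$ is at least $c\log^{3/2}m/\sqrt m$.
\item[(c)] If the activation is replaced by $\rho(z)=z/2$, then AS\ref{as5} holds and the errors in (a) are at least $c/\sqrt m$.
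\item[(d)] If each node takes part in at most $\sqrt{2m}$ queries, the errors in (a) are at least $cm^{-1/4}/\sqrt{\log m}$.
\end{enumerate}
In all the instances used, $W,X,Y$ are bounded by one and are $1$-Lipschitz in each variable. In (a), (c) and (d), $R$ is strongly convex with an absolute constant.
\end{theorem}

These instances meet the Lipschitz and filter assumptions of \cite{CRR}. Part (d) covers every sequence of fully observed graphs, whether independent or nested, because $\binom n2\le m$ implies $n-1\le\sqrt{2m}$. Solving the four bounds for $m$ gives the last column of the table in the introduction.

\section{Conclusion}

Sampling forests lowers the number of pairs needed to train a WNN from at least about $\eps^{-4}$ to about $\eps^{-2}$. The guarantee holds for every graphon and has no non-transferable term. The query bounds are sharp in the worst case for gradient approximation, for smooth networks, and for training under an error bound. For general training under AS\ref{as1}--AS\ref{as4}, one factor of $\log(1/\eps)$ separates our upper and lower bounds, and we leave it open.

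\appendix

\section{Proof of Theorem 1}\label{app:A}

Fix a cube $Q$ containing $\Theta+[-1,1]^p$. We prove (b) and (c) on all of $Q$. For a function $\xi$ on $Q$ and $0<\alpha\le1$, put
\[
|\xi|_\infty=\sup_Q|\xi|,\qquad
|\xi|_\alpha=|\xi|_\infty+\sup_{H\ne H'}\frac{|\xi(H)-\xi(H')|}{|H-H'|^\alpha}.
\]
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The first lemma is standard.

\begin{lemma}\label{lem:avg}
Let $q\ge2$, and let $\xi_1,\dots,\xi_N$ be i.i.d.\ random functions from a cube to a Euclidean space, with $\||\xi_1|_\alpha\|_q<\infty$. Then
\[
\Big\|\,\Big|\frac1N\sum_i\xi_i-\E\xi_1\Big|_{\alpha/2}\Big\|_q\le \frac{C}{\sqrt N}\,\big\||\xi_1|_\alpha\big\|_q,
\]
where $C$ depends only on $q$, $\alpha$, the cube and the dimensions.
\end{lemma}

\begin{proof}
By symmetrization it suffices to bound $S=\sum_i\epsilon_i\xi_i$, where the $\epsilon_i$ are independent signs. Condition on the $\xi_i$ and let $v^2=\sum_i|\xi_i|_\alpha^2$. Fix $r\ge q$ with $r>2p/\alpha$. Khintchine's inequality gives $\|S(H)\|_r\le Cv$ and $\|S(H)-S(H')\|_r\le Cv|H-H'|^\alpha$. Since $\alpha/2<\alpha-p/r$, Kolmogorov's continuity estimate gives $\||S|_{\alpha/2}\|_r\le Cv$. Finally, $\|v\|_q\le\sqrt N\||\xi_1|_\alpha\|_q$ by Minkowski's inequality.
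\end{proof}

\subsection{Estimating the features}

A \emph{sampler} starts at a node with label $u$, grows a tree from it using fresh nodes, and returns a function $\widehat Z$ on $Q$ computed from the observations. Call a bounded vector-valued function $Z(u,H)$ \emph{estimable} if for every $q\ge2$ there are $\alpha\in(0,1]$ and a sampler of expected cost at most $C_q$ such that, given $u$,
\[
\E\widehat Z(H)=Z(u,H)\quad(H\in Q),\qquad \big\||\widehat Z|_\alpha\big\|_q\le C_q.
\]
The sampler and all bounds must be the same for every $u$, $W$ and admissible pair $(X,Y)$. Part (iii) below uses the estimator of \cite{BG,SW}.

\begin{lemma}\label{lem:closure}
\emph{(i)} The functions $X(u)$ and $H$ are estimable, and so is any tuple of estimable functions.
\emph{(ii)} If $Z$ is estimable, so is $TZ$.
\emph{(iii)} If $Z$ is estimable, so is $\varphi(Y(u),Z(u,H))$, provided that $\varphi(y,\cdot)$ and its derivative are bounded and Lipschitz on bounded sets, uniformly in $|y|\le B$.
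\end{lemma}

\begin{proof}
For (i), $X(u)$ is observed. For a tuple, run the samplers independently and take the smallest exponent. For (ii), query a fresh node, run the sampler of $Z$ there, and multiply its output by the edge indicator.

For (iii), suppress $y$. Multiply $\varphi$ by a smooth cutoff equal to one on a ball containing the range of $Z$. We may then assume that $\varphi$ and its derivative are globally bounded and Lipschitz. Take a sampler of $Z$ for the moment $2q$, with exponent $\alpha$. Let $\bar Z_k$ be the mean of $2^k$ independent runs at the node, and let $\bar Z_k',\bar Z_k''$ be the means of the two halves. Set
\[
\Delta_0=\varphi(\bar Z_0),\qquad
\Delta_k=\varphi(\bar Z_k)-\tfrac12\varphi(\bar Z_k')-\tfrac12\varphi(\bar Z_k'')\quad(k\ge1).
\]
The linear Taylor terms cancel, so $|\Delta_k|_\infty\le C|\bar Z_k'-\bar Z_k''|_\infty^2$. Lemma \ref{lem:avg} gives $\||\Delta_k|_\infty\|_q\le C2^{-k}$. Also $\||\Delta_k|_\alpha\|_q\le C$, because $\varphi$ is bounded and Lipschitz. Put $\gamma=1/(2q)$. The inequality $|\xi|_{\gamma\alpha}\le3|\xi|_\infty^{1-\gamma}|\xi|_\alpha^\gamma$ and H\"older's inequality yield
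\[
\big\||\Delta_k|_{\gamma\alpha}\big\|_q\le C2^{-(1-\gamma)k}.
\]
The new sampler draws $k\ge0$ with probability $p_k\propto2^{-(1+\gamma)k}$ and returns $\Delta_k/p_k$. Its expected cost is at most $C\sum_kp_k2^k<\infty$. The $q$th moment of its norm $|\cdot|_{\gamma\alpha}$ is at most
\[
C\sum_k2^{(1+\gamma)(q-1)k-(1-\gamma)qk}=C\sum_k2^{-\gamma k}<\infty.
\]
Its mean is the absolutely convergent telescoping sum $\sum_k\E\Delta_k=\lim_k\E\varphi(\bar Z_k)=\varphi(Z)$.
\end{proof}

Let $U(u,H)$ list $H$ and all the values $T^kX_{l-1}(u)$ and $Z_l(u)$, for $1\le l\le L$ and $0\le k<K$. By induction over the layers, $U$ is bounded and Lipschitz in $H\in Q$, uniformly in $u$. It is obtained from $X$ and $H$ by applying $T$, bilinear maps and $\rho$. By Lemma \ref{lem:closure} it is estimable.

\subsection{A path formula for the gradient}

Draw $(X,Y)$ uniformly from $\mathcal D$. Take fresh nodes with labels $u_0,\dots,u_P$, where $P=L(K-1)$, and query the indicator $A_i$ between nodes $i-1$ and $i$ for each $i$. We call these data a \emph{path}. For bounded $Z$,
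\[
T^kZ(u_t)=\E\big[A_{t+1}\cdots A_{t+k}Z(u_{t+k})\mid u_0,\dots,u_t,A_1,\dots,A_t\big].
\]
All derivatives are bounded, so we may differentiate under the integrals. The chain rule gives
\begin{align*}
\frac{\partial R}{\partial[H_{lk}]_{gf}}
=\E\sum\ &\ell'\big(Y(u_0),\rho(Z_L(u_0))\big)\,(T^kX_{l-1}^g)(u_{t_l})\prod_{i=1}^{t_l}A_i\\
&\times\prod_{j=l}^L\rho'\big(Z_j^{f_j}(u_{t_j})\big)\prod_{j=l+1}^L[H_{jk_j}]_{f_{j-1}f_j}.
\end{align*}
The sum is over taps $k_{l+1},\dots,k_L$ and features $f_{l+1},\dots,f_L$, with $f_l=f$ and $t_j=\sum_{i>j}k_i$. Thus
\begin{equation}\label{eq:path}
\nabla R(H)=\E\,\Psi(V(H)),\qquad V(H)=\big(U(u_0,H),\dots,U(u_P,H)\big),
\end{equation}
where the function $\Psi$ is determined by the observed values $Y(u_0),A_1,\dots,A_P$. After a smooth cutoff outside the range of $V$, it is bounded and Lipschitz, by AS\ref{as3}--AS\ref{as4}. In particular $\nabla R$ is $\beta$-Lipschitz with $\beta\le C$.

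Running the sampler of $U$ at each node of the path gives an estimator of $V$ that is unbiased given the path. Every query attaches a fresh node, so the queried pairs form a tree.

\medskip\noindent\emph{Proof of (c).}
Under AS\ref{as5}, $\Psi$ has a Lipschitz derivative. Apply the construction in Lemma \ref{lem:closure}(iii) with $q=2$, conditionally on the path. By \eqref{eq:path}, it gives an unbiased estimator of $\nabla R$ with bounded expected cost and with a H\"older norm bounded in $L^2$. Average $n$ independent copies and use Lemma \ref{lem:avg}. \qed

\subsection{The estimator under AS1--AS4}

Let $\bar V_k$ be the mean of $2^k$ independent estimates of $V$ on one path. By Lemma \ref{lem:avg}, applied conditionally on the path, there is $\alpha\in(0,1]$ with
\begin{equation}\label{eq:V}
\big\||\bar V_k-V|_\alpha\big\|_2\le C2^{-k/2}.
\end{equation}
Put $D_0=\Psi(\bar V_0)$ and $D_k=\Psi(\bar V_k)-\Psi(\bar V_{k-1})$, where $\bar V_{k-1}$ uses the first half of the estimates. Then
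\begin{equation}\label{eq:D}
\big\||D_k|_\infty\big\|_2\le C2^{-k/2},\qquad \big\||D_k|_\alpha\big\|_2\le C.
\end{equation}
Let $J=\log n$ and $N_k=J2^{J-k}$. With independent copies $D_{k,i}$, each on its own path, define
\[
\widehat G_n=\sum_{k=0}^J\frac1{N_k}\sum_{i=1}^{N_k}D_{k,i}.
\]
Its expected cost is at most $C\sum_kN_k2^k\le CJ^2n$. The means telescope, so \eqref{eq:path} and \eqref{eq:V} give $|\E\widehat G_n-\nabla R|_\infty\le C/\sqrt n$. It remains to bound $M=\widehat G_n-\E\widehat G_n$. By \eqref{eq:D},
\begin{equation}\label{eq:var}
v^2:=\sum_{k,i}\frac{|D_{k,i}|_\infty^2}{N_k^2}
\quad\text{satisfies}\quad
\E v^2\le C\sum_{k=0}^J\frac{2^{-k}}{N_k}\le\frac Cn.
\end{equation}

\noindent\emph{Proof of (a).}
Enclose $\mathcal B$ in a cube $Q'\subset Q$ of side $r=\sqrt{J/n}$, and fix $H^\circ\in Q'$. Independence and \eqref{eq:var} give $\E|M(H^\circ)|\le C/\sqrt n$. Next,
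\[
|\Psi(\bar V_k(H))-\Psi(\bar V_k(H'))|\le C|H-H'|+C|\bar V_k-V|_\alpha|H-H'|^\alpha.
\]
After rescaling $Q'$ to the unit cube, the $\alpha$-H\"older norm of $D_k-D_k(H^\circ)$ is therefore at most $C(r+2^{-k/2}r^\alpha)$ in $L^2$. Lemma \ref{lem:avg}, applied to each level, gives
\[
\E\sup_{Q'}|M-M(H^\circ)|\le C\sum_{k=0}^J\frac{r+2^{-k/2}r^\alpha}{\sqrt{N_k}}
\le C\Big(\frac r{\sqrt J}+r^\alpha\sqrt{\frac Jn}\Big)\le\frac C{\sqrt n}.
\]
The last step holds because $r^\alpha\sqrt J$ is bounded. \qed

\medskip\noindent\emph{Proof of (b).}
Take an $n^{-2/\alpha}$-net of $Q$ with at most $2^{CJ}$ points, and symmetrize $M$ with independent signs. Given the $D_{k,i}$, each coordinate of the symmetrized sum at each net point is sub-Gaussian with variance proxy $v^2$. The expected maximum of $|M|$ over the net is therefore at most $C\sqrt J\,\E v\le C\sqrt{J/n}$. Passing from the net to $Q$ adds at most $n^{-2}\E|M|_\alpha\le CJn^{-2}$, by \eqref{eq:D}. \qed

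\section{Proof of Theorem 2}

Suppose that $|\widehat G(H)-\nabla R(H)|\le t$. Write $d=d(H)$ and $H^+=H-\eta d$. The definition of the projection gives $d-\widehat G(H)\in N_\Theta(H^+)$, and hence $\langle\widehat G(H),d\rangle\ge|d|^2$. Since $\eta\beta=1$, we obtain
\begin{align}
\chi(H^+)&\le|\nabla R(H^+)+d-\widehat G(H)|\le2|d|+t,\label{eq:res}\\
R(H^+)&\le R(H)-\eta\langle\nabla R(H),d\rangle+\tfrac\eta2|d|^2
\le R(H)-\tfrac\eta2|d|^2+\eta t|d|.\label{eq:desc}
\end{align}

By \eqref{eq:boost}, with probability at least $1-\sum_e\delta_e\ge1-\delta$, the estimator of every epoch $e$ has error at most $\eps_e/4$ on all of $\Theta$. This covers the iterates, although they depend on the forest. On this event, \eqref{eq:desc} shows that each pass through the inner loop lowers $R$ by at least $\eta\eps_e^2/4\ge\eta\eps^2/144$. As $R\ge0$, the bound on the number of passes follows. At termination, \eqref{eq:res} gives $\chi(\widehat H)\le3\eps_E\le\eps$.

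\medskip\noindent\emph{Parts (a) and (b).}
The total cost of the forests is at most
\[
C\sum_{e=1}^E4^ee^3\big(\log(2/\delta)+E-e+1\big)\le C4^EE^3\log(2/\delta).
\]
Under AS\ref{as5} the factors $e^3$ and $E^3$ are absent.

\medskip\noindent\emph{Part (c).}
Choose $n\asymp\eps^{-2}$ so that the median estimator obtained from Theorem \ref{thm:grad}(a) has error at most $\eps/16$, with probability at least $1-\delta/2$, on any given set of diameter at most $r=\sqrt{\log n/n}$. First run Algorithm \ref{alg} with accuracy $r/(2\Lambda)$ and failure probability $\delta/2$. By (a), the number of nodes and queries is at most
\[
Cr^{-2}\log^3n\,\log(2/\delta)=Cn\log^2n\,\log(2/\delta).
\]
Let $\mathcal B$ be the set of points of $\Theta$ within $r/2$ of the output. On success, the error bound shows that $\mathcal B$ contains a stationary point.

Now draw the median estimator on a fresh forest, which is independent of $\mathcal B$ and has the same order of cost. The map $d$ formed with the exact gradient is $(3/\eta)$-Lipschitz and vanishes at stationary points. On success, the estimated map differs from it by at most $\eps/16$ on $\mathcal B$. Hence any $(\eta\eps/16)$-net of $\mathcal B$ contains a point with estimated $|d|\le\eps/4$. Minimize $|d|$ over such a net and return the corresponding $H^+$. By \eqref{eq:res}, it is $\eps$-stationary.

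\medskip\noindent\emph{Part (d).}
Here AS\ref{as5} holds, and the derivatives of $\nabla R$ up to order $\nu$ are bounded on $Q$ by the chain rule. Split $Q$ into cubes of side $h$. On each cube use tensor-product Lagrange interpolation of degree $\nu-1$ in each variable. This approximates $\nabla R$ within $Ch^\nu$ and amplifies errors in the data by at most a constant factor.

In epoch $e$, take $h\asymp\eps_e^{1/\nu}$ and evaluate $\widehat G^{c\eps_e,\delta_e}$ at the $O(\eps_e^{-p/\nu})$ interpolation points. Theorem \ref{thm:grad}(c) holds on $Q$. With small enough constants, the interpolant thus has uniform error at most $\eps_e/4$ with probability at least $1-\delta_e$. Use it as $\widehat G$ in Algorithm \ref{alg}. Building it takes $O(\eps_e^{-2-p/\nu}\log(2/\delta_e))$ operations, and each step then takes $O(1)$. Summing over the epochs proves the claim. \qed

\section{Proof of Theorem 3}

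All constants in this appendix are absolute.

\subsection{The instances}

\emph{Loss and activation.}
Let $\ell(y,z)=\ell_0(z-y)$, where $\ell_0$ is smooth and even, $\ell_0(0)=0$, and $0\le\ell_0''\le1$, with $\ell_0''=1$ on $[-\frac12,\frac12]$ and $\ell_0''=0$ outside $[-1,1]$. This loss satisfies AS\ref{as4} and AS\ref{as5}.

Put $s_i=10^{-i-2}$ for $i\ge1$. For digits $d_i\in\{-1,0,1,2\}$, define
\[
f\Big(0.24+\sum_is_id_i\Big)=\sum_is_i\mathbf 1\{d_i\text{ is odd}\}.
\]
If two sequences first differ at $i$, the arguments differ by at least $2s_i/3$ and the values by at most $10s_i/9$. All the arguments lie in $[0.238,0.243]$. Also set $f(\theta)=|\theta-0.23|$ on $[0.229,0.231]$. Then $f$ extends to a $2$-Lipschitz map $\mathbb R\to[0,1/900]$. Define $\rho$ by
\[
\rho(0)=0,\qquad\rho'(z)=\tfrac12+\tau f(96z),
\]
with $\tau=1/200$, except that $\tau=0$ in part (c). Then AS\ref{as3} holds and $0.5\le\rho'\le0.50001$.

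\medskip\noindent\emph{Graphons.}
Let $\pi$ be a probability measure on $I=[0.229,0.25]$. Let $a=a_\pi$ be the continuous nonincreasing function on $[0,1]$ whose value at a uniform point has law
\begin{equation}\label{eq:mix}
\mathrm{Leb}|_{[0,1/4]}+\tfrac14\pi+\tfrac12\delta_0.
\end{equation}
This law dominates Lebesgue measure on $[0,1/4]$, so $a$ is $1$-Lipschitz. It vanishes on $[1/2,1]$. With $b(u)=\max(u-1/2,0)$, put
\[
W_\pi(u,v)=a(u)b(v)+b(u)a(v).
\]
This graphon is $1$-Lipschitz in each variable. The input will be $X=b$ or $X=1$, and $Y$ will be a constant common to the instances being compared.

\medskip\noindent\emph{Reduction to coins.}
Generate the value of $a$ at each node from the mixture \eqref{eq:mix}. Tell the learner the component, the value of $b$, and also the value of $a$ unless it was drawn from $\pi$. The law of this information does not depend on $\pi$, and it determines the signals.

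The only queries that depend on hidden values join a node with $a=\theta\sim\pi$ to a node with $b>0$. The answer can be simulated as a toss of a coin of bias $\theta$ times an independent $\mathrm{Bernoulli}(b)$ variable. It thus suffices to consider learners making at most $m$ adaptive tosses of coins whose biases are i.i.d.\ from $\pi$.

\begin{lemma}\label{lem:two}
For each $\pi_0$ on $I$ there is a function $w\ge c$ on $I$, with $w$ and $w'$ bounded and $C$-Lipschitz, for which the following holds. Let $\pi_1$ be another probability measure on $I$, and put
\[
\psi=(\tfrac12+\tau f)\,w,\qquad \Gamma=\Big|\int\psi\,d(\pi_1-\pi_0)\Big|.
\]
If the learner's observations under $\pi_0$ and $\pi_1$ are within total variation distance $1/2$, then both errors in Theorem \ref{thm:lower}(a) are at least $c\Gamma$. The two risks are $c$-strongly convex. When $\tau=0$, we also have $\psi'\ge c$ on $I$.
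\end{lemma}

\begin{proof}
Take $X=b$ and $Y=y$, where, with $a=a_{\pi_0}$,
\[
y=\frac{\int a\,\rho(a/96)\rho'(a/96)}{\int a\,\rho'(a/96)}.
\]
By \eqref{eq:mix}, $\int a(\frac14-a)\ge1/384$ and $\int a\le3/32$. So $\int a^2/\int a\le2/9$, and $0\le y\le0.223/192$. Since $\rho(\theta/96)\ge0.229/192$ on $I$, the function $w(\theta)=\theta(\rho(\theta/96)-y)$ has the stated bounds. When $\tau=0$, $\psi'=(\theta/96-y)/2\ge c$.

For either graphon, $TX=a/24$. Hence
\[
R(h_0,h_1)=\int_{1/2}^1\ell\big(y,\rho(h_0b)\big)\,du+\int_0^{1/2}\ell\big(y,\rho(h_1a/24)\big)\,du.
\]
On $\Theta$ we have $|\rho-y|\le0.1$ in both integrands, so the loss is quadratic there. Almost everywhere in this range, the second derivative of $z\mapsto\ell(y,\rho(z))$ is $\rho'^2+(\rho-y)\rho''\ge0.15$. As $\int b^2=1/24$ and $\int a^2\ge1/192$, each summand is $c$-strongly convex in its variable.

At $h_1=1/4$, the derivative $\partial_{h_1}R$ vanishes under $\pi_0$ by the choice of $y$. Under $\pi_1$ it has absolute value $\Gamma/96$. No gradient estimate can thus have error below $\Gamma/192$ on both instances.

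Similarly, let $H$ be $t$-stationary for both instances, with $t$ below a small constant. Separability and strong convexity under $\pi_0$ give $|h_1-1/4|\le Ct$. So $h_1$ is interior, and stationarity under $\pi_1$ gives $t\ge\Gamma/96-Ct$. Since $\Gamma\le C$, no output has training error below $c\Gamma$ on both instances.

For either task, the two failure probabilities therefore sum to at least one minus the total variation distance. One of them is at least $1/4$.
\end{proof}

\subsection{Information in adaptive tosses}

Let $0<\kappa\le s_J/4$. For $\sigma\in\{0,1\}^J$, let $\pi_\sigma$ be the law of $\theta=0.24+\sum_{i\le J}s_i\xi_i$, where the digits are independent and
\[
\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=\frac{1+\omega_i}3,\qquad
\mathbb P(\xi_i=0)=\frac{1-2\omega_i}3,\qquad \omega_i=\frac{\sigma_i\kappa}{s_i}.
\]
Let $P_\sigma$ be the law of the observations of a learner making at most $m$ tosses.

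\begin{lemma}\label{lem:KL}
$\mathrm{KL}(P_\sigma\|P_0)\le C\kappa^2m$, with $C$ independent of $J$ and $\sigma$.
\end{lemma}

\begin{proof}
Disclose the digit $\xi_i$ of a coin immediately after its toss number $s_i^{-2}$. This can only increase the divergence. Given the history, the coins are independent and the posterior of each depends only on its own record. We bound the conditional divergence of each toss and each disclosure, for every history. Coins with all digits disclosed contribute zero.

Consider a coin whose first undisclosed digit is $i$, and put $s=s_i$. It has been tossed $t\le s^{-2}$ times. Write $\theta=\theta'+\zeta$, where $\theta'$ is known and $\zeta=\sum_{j=i}^Js_j\xi_j\in[-2s,2s]$. The second derivative of the log-likelihood on this interval is at most $25t$ in absolute value. The likelihood is therefore proportional to $e^{\lambda\zeta+q(\zeta)}$ for some $\lambda\in\mathbb R$, where $q(0)=q'(0)=0$ and
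\begin{equation}\label{eq:q}
|q|\le C,\qquad|q'|\le C/s,\qquad|q''|\le C/s^2.
\end{equation}
Let $\mathbb P_\sigma^\lambda$ and $\E_\sigma^\lambda$ refer to the prior of the undisclosed digits, tilted by $e^{\lambda\zeta}$ and normalized. The digits are still independent under this law. We claim that, uniformly in $\lambda$,
\begin{equation}\label{eq:swap}
|\E_\sigma^\lambda\varphi(\zeta)-\E_0^\lambda\varphi(\zeta)|\le C\kappa/s
\quad\text{whenever }|\varphi'|\le 1/s\text{ and }|\varphi''|\le 1/s^2.
\end{equation}

To prove this, change the law of one digit $\xi_j$ at a time, and expand
\[
\varphi(x+s_j\xi_j)=\varphi(x)+\varphi'(x)s_j\xi_j+O(s_j^2/s^2),
\]
where $x$ is the contribution of the other digits. The two tilted laws of $\xi_j$ have likelihood ratio $e^{O(\omega_j)}$. The remainder thus contributes $O(\kappa s_j/s^2)$, and these terms sum to $O(\kappa/s)$. With $z=\lambda s_j$, the tilted mean of $\xi_j$ is
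\[
\frac{\sinh z}{\cosh z+(1-2\omega_j)/(2+2\omega_j)}.
\]
It differs from its value at $\omega_j=0$ by at most $\frac32\omega_j|\sinh z|/\cosh^2z\le\frac32\omega_j\min(|z|,|z|^{-1})$. The linear terms therefore contribute at most
\[
\frac{C\kappa}s\sum_j\min\big(|\lambda s_j|,|\lambda s_j|^{-1}\big)\le\frac{C\kappa}s,
\]
because the $s_j$ are geometric. This proves \eqref{eq:swap}. The same proof applies conditionally on $\xi_i$.

The conditional probability of heads at the next toss is
\[
\theta'+s\,\frac{\E_\sigma^\lambda[(\zeta/s)e^q]}{\E_\sigma^\lambda[e^q]}.
\]
By \eqref{eq:q}, both integrands are bounded and satisfy the conditions of \eqref{eq:swap} up to constants, and the denominator is bounded below. The probabilities under $\sigma$ and $0$ thus differ by $O(\kappa)$. Both lie in $I$, so the toss contributes $O(\kappa^2)$.

At a disclosure, the conditional probability that $\xi_i=x$ is
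\[
\mathbb P_\sigma^\lambda(\xi_i=x)\,\frac{\E_\sigma^\lambda[e^q\mid\xi_i=x]}{\E_\sigma^\lambda[e^q]}.
\]
When $\sigma$ is replaced by $0$, each of the three terms changes by a factor $e^{O(\kappa/s)}$. Since $\kappa/s\le1/4$, the chi-square divergence, and hence the Kullback--Leibler divergence, is $O(\kappa^2s_i^{-2})$. For a coin tossed $t$ times in all, the disclosed digits satisfy $\sum_is_i^{-2}\le2t$. The chain rule for the divergence completes the proof.
\end{proof}

\subsection{The four bounds}

Let $\psi=(\frac12+\tau f)w$, where $w\ge c$ on $I$ and $w,w'$ are bounded and Lipschitz. At a point $x=0.24+\sum_js_jd_j$ with $d_i\in\{0,1\}$, the second difference of $f$ with step $s_i$ equals $2(-1)^{d_i}s_i$. Since $f$ is Lipschitz, it follows that
\begin{equation}\label{eq:second}
\psi(x+s_i)-2\psi(x)+\psi(x-s_i)=2(-1)^{d_i}\tau w(x)s_i+O(s_i^2).
\end{equation}
Changing $\sigma_i$ from $0$ to $1$ adds $\frac{\kappa}{3s_i}(\delta_1-2\delta_0+\delta_{-1})$ to the law of $\xi_i$.

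\medskip\noindent\emph{Proof of (a).}
Take $\kappa=c_0/\sqrt m$, and let $J\asymp\log m$ be the largest integer with $s_J\ge4\kappa$. Compare $\sigma=(0,\dots,0)$ with $\sigma=(1,\dots,1)$. Changing one coordinate at a time and using \eqref{eq:second} with $d_i=0$ gives
\[
\Gamma\ge c\kappa J-C\kappa\ge c'\log m/\sqrt m.
\]
For small $c_0$, Lemma \ref{lem:KL} and Pinsker's inequality bound the total variation distance by $1/2$. Apply Lemma \ref{lem:two}. \qed

\medskip\noindent\emph{Proof of (b).}
Take $\kappa=c_0\sqrt{\log m/m}$ with $c_0\le1$, and define $J$ as before. Then $J\ge c\log m$ for large $m$, with $c$ independent of $c_0$. Let $R_\sigma$ be the risk for $W_{\pi_\sigma}$, $X=1$ and $Y=0$. Here $TX=a/8+b\int a$. The integral $\int a$ does not depend on $\sigma$, because the digits are centered.

Fix $\sigma$, and put $x_\sigma=\sum_is_i\sigma_i$ and $H_\sigma=(x_\sigma/96,1/12)\in\Theta$. On $[0,1/2]$ the argument of $\rho$ is then $(a+x_\sigma)/96$. For every $\sigma'$, we obtain
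\[
\partial_{h_0}R_{\sigma'}(H_\sigma)-\partial_{h_0}R_\sigma(H_\sigma)
=\frac14\int\psi(\theta+x_\sigma)\,d(\pi_{\sigma'}-\pi_\sigma)(\theta),
\]
where now $w(\theta)=\rho(\theta/96)$. Pass from $\sigma$ to $\sigma'$ one coordinate at a time. At coordinate $i$, formula \eqref{eq:second} applies with $d_i=\sigma_i$, and the change of $\sigma_i$ also has sign $(-1)^{\sigma_i}$. All the main terms are therefore positive, and
\[
\sup_\Theta|\nabla R_{\sigma'}-\nabla R_\sigma|\ge c\kappa\,\#\{i:\sigma_i\ne\sigma_i'\}-C\kappa.
\]
By the Varshamov--Gilbert bound \cite{Tsy}, there are at least $2^{J/8}$ strings at pairwise Hamming distance at least $J/8$. Their gradients are $c\kappa J$ apart in the uniform norm. By Lemma \ref{lem:KL}, the mutual information between a uniformly chosen string and the observations is at most $Cc_0^2\log m$. For small $c_0$, Fano's inequality shows that the string is misidentified with probability at least $1/2$. An estimate with error below half the separation would identify it. The error is thus at least $c\kappa J\asymp\log^{3/2}m/\sqrt m$. \qed

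\medskip\noindent\emph{Proof of (c).}
Take $\pi_0=\delta_{0.24}$ and $\pi_1=\delta_{0.24+\kappa}$, with $\kappa=c_0/\sqrt m$. The divergence of $m$ tosses is at most $Cc_0^2$, and $\Gamma\ge c\kappa$ because $\psi'\ge c$. Apply Pinsker's inequality and Lemma \ref{lem:two}. \qed

\medskip\noindent\emph{Proof of (d).}
The learner uses at most $m$ coins and tosses each at most $N=\lfloor\sqrt{2m}\rfloor$ times. Put $k=\lceil\log(2m)\rceil$ and $s=\sqrt{k/(100N)}$. For large $m$ we have $s\le0.001$.

We use a consequence of Bernstein's theorem on polynomial approximation of $|x|$ and duality \cite[Lemma 1]{CL}. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $k$ and with $\int|x|\,d(\mu_1-\mu_0)\ge c/k$. Let $\pi_0,\pi_1$ be their images under $x\mapsto0.23+sx$. Up to an affine function of $x$,
\[
\psi(0.23+sx)=\tau w(0.23)\,s|x|+O(s^2).
\]
Since $sk\to0$, it follows that $\Gamma\ge cs/k-Cs^2\ge c'/\sqrt{kN}$.

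Let $v^2=0.23\cdot0.77\ge1/6$. Relative to $N$ tosses of bias $0.23$, the outcomes $z_1,\dots,z_N$ at bias $0.23+sx$ have density
\[
\prod_{j=1}^N\Big(1+\frac{sx}v\cdot\frac{z_j-0.23}v\Big).
\]
Products of distinct factors $(z_j-0.23)/v$ are orthonormal. As the first $k$ moments agree, the squared $L^2$ distance between the two mixture densities is at most
\[
4\sum_{j>k}\binom Nj(6s^2)^j\le4\sum_{j>k}\Big(\frac{6eNs^2}j\Big)^j\le4\sum_{j>k}4^{-j}.
\]
The total variation distance for one coin is thus at most $2^{-k}$. Even if the learner receives all $N$ tosses of $m$ coins, the distance is at most $m2^{-k}\le1/2$. Lemma \ref{lem:two} gives an error of at least $c/\sqrt{kN}\asymp m^{-1/4}/\sqrt{\log m}$. \qed

\end{document}
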